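# The cost of bounded differential privacy for partition selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each user belongs to a single partition, Desfontaines, Voss, Gipson and Mandayam found an exactly optimal way to publish a set of partitions under add/remove $(\varepsilon,\delta)$-differential privacy. In *bounded* differential privacy, the number $N$ of users is public and one user's data is replaced. For that setting, they suggest halving the privacy budget.

We determine how far this suggestion can be improved, for one partition per user, fixed $\varepsilon$, $\delta\to0$, and $N$ at least a fixed power of $L=\ln(1/\delta)$. We give asymptotically matching bounds, over all mechanisms, on the number of users a partition needs to be released with a given probability of at least $1/2$. The answer depends on $N$. If $N=\delta^{-\gamma}$ with $0<\gamma\le1/2$, certain release takes $(2+4\sqrt{\gamma(1-\gamma)}+o(1))L/\varepsilon$ users. Attaining this requires correlated decisions when $\gamma<1/2$, and halving is asymptotically optimal for certain release when $\gamma\ge1/2$. We also show that no mechanism is optimal on all databases: the largest fraction of the per-database optimum that can be guaranteed is $(1+o(1))(\ln L)^2/(4L)$.

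## 1 Introduction

Consider a survey sent to a panel whose size $N$ is public. Every member types in a job title, and an analyst asks for the following table.

```sql
SELECT job_title, COUNT(*)
FROM panel
GROUP BY job_title
```

Job titles are free text, so the list of *partitions* must be learned from the data, and a rare title can identify its author. A private query engine therefore has to decide at random which partitions to keep.

If the goal is to hide the addition or removal of a user, this problem is solved. Desfontaines et al. [DVGM22] keep each partition with $n$ users independently, with an explicit probability $\pi_{\rm opt}(n)$. No mechanism keeps more partitions in expectation, on any database. With $L=\ln(1/\delta)$, a partition needs about $L/\varepsilon$ users to be kept half of the time, and about $2L/\varepsilon$ to be kept always.

For our panel, the natural goal is to hide a *change* in one member's answer. Such a change raises one count and lowers another. The remedy proposed in [DVGM22, Section 5] is to use $\pi_{\rm opt}$ with half the budget, which doubles both thresholds. In this work, we find how much of this loss is necessary. For fixed $\varepsilon$, $\delta\to0$ and $N\ge L^8$, we prove the following.

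- Keeping a partition half of the time takes $(1+o(1))L/\varepsilon$ users. Here the whole factor of two can be recovered.
- Keeping it always takes $(2+4\sqrt{g(1-g)}+o(1))L/\varepsilon$ users, where $N=\delta^{-\gamma}$ and $g=\min(\gamma,1/2)$. Mechanisms that treat partitions independently need $(4-o(1))L/\varepsilon$ for every $\gamma$.
- No mechanism is optimal in the sense of [DVGM22], even up to a constant factor. The best approximation ratio is $(1+o(1))(\ln L)^2/(4L)$, while that of halving is $O(\sqrt\delta)$.

The first two statements are the extreme cases of one formula, which covers every release probability between $1/2$ and $1$.

After prior work and definitions, Section 2 states the results and proves the lower bound and the approximation ratio. Section 3 constructs the mechanism that matches the lower bound. We finish with numerical examples and extensions.

### 1.1 Prior work

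Thresholding noisy counts goes back to Korolova et al. [KKMN09]. Its usual form under bounded differential privacy adds Laplace noise of scale $2/\varepsilon$ and thresholds near $2L/\varepsilon$ [BNS16]. The known lower bounds for histograms match this up to constant factors [BV18].

**Several partitions per user.** Most later work studies add/remove privacy with several contributions per user, following Gopi et al. [GGK+20]. In that setting, Dick et al. [DKK+25] show that no mechanism is optimal on all databases. They introduce the utility ratio that we use below, and show how to tailor a mechanism to a predicted histogram. Lemma 5 adapts the latter idea.

Harrison and Manurangsi [HM26] extend $\pi_{\rm opt}$ to approximate Rényi privacy. They also rule out an optimal mechanism, for a range of parameters, when neighboring histograms are at $\ell_1$ distance up to 2. Their proof compares histograms with different totals, so it does not apply when $N$ is fixed.

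**Related techniques.** Asymmetric noise has been used with one-sided relaxations of differential privacy [DKH+17]. Our separate accounting of upward and downward likelihood ratios resembles bounded-range analysis [DR19]. Noise densities that decay with the largest coordinate appear in [HT10, SU16]. Balcer and Vadhan [BV18] use, as we do, that two neighbors involve at most $N+1$ partitions. Our lower bound removes correlations by conditioning, an idea familiar from [Mon08, RT12].

**Differences with this work.** We keep one partition per user, and we seek the exact leading constant over all mechanisms. To our knowledge, neither this constant nor its dependence on $N$ was known. The main step of the lower bound is to make an arbitrary mechanism publish a noisy tally of its own decisions. This costs almost no privacy. Given the tally, two decisions behave as if they were independent unless both are rare.

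### 1.2 Definitions

A *database* $D$ is a multiset of $N$ elements of an infinite universe of partitions. We write $c_i(D)$ for the number of users in partition $i$. Ignoring user identities loses no generality, since a mechanism can shuffle its users first.

**Definition 1 (Bounded differential privacy [DMNS06, KM11]).** Two databases are *neighbors* if one is obtained from the other by moving one user to another partition. A mechanism $\mathcal M$ is *bounded $(\varepsilon,\delta)$-DP* if, for all neighbors $D,D'$ and all events $E$,
$$\mathbb P[\mathcal M(D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in E]+\delta .$$

Below, "private" means bounded $(\varepsilon,\delta)$-DP. A *partition selection mechanism* outputs a subset of $\{i:c_i(D)>0\}$. A *primitive* is a function $\pi:\mathbb N\to[0,1]$ with $\pi(0)=0$. We identify it with the mechanism that keeps each $i$ independently with probability $\pi(c_i(D))$.

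**Definition 2 (Threshold).** For $\beta\in[0,1/2]$, let $T(N,\beta)$ be the least $t$ with the following property: some private partition selection mechanism, on every database of $N$ users, keeps each partition having at least $t$ users with probability at least $1-\beta$. Define $T_{\rm prim}(N,\beta)$ in the same way, allowing only primitives.

**Definition 3 (Utility ratio).** Let $\mathrm{OPT}(D)$ be the supremum of $\mathbb E|\mathcal M(D)|$ over private partition selection mechanisms. Over the same class, let
$$\rho(N)=\sup_{\mathcal M}\ \inf_D\ \frac{\mathbb E|\mathcal M(D)|}{\mathrm{OPT}(D)} .$$

A mechanism that is optimal in the sense of [DVGM22] would have ratio 1.

Throughout, we write
$$L=\ln\frac1\delta,\qquad B=\ln\frac1{\max(\beta,\delta)},\qquad \Lambda=\frac{L}{\min(\varepsilon,1)} .$$
We assume that $\delta$ is below a small constant, so that $\ln 2\le B\le L$. This constant and those in $O(\cdot)$ are absolute for $\varepsilon\le1$, and depend only on $\varepsilon$ otherwise. Where we say that $\varepsilon$ is fixed, all constants may depend on it.

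The primitive of [DVGM22, Lemma 1] is given by $\pi_{\rm opt}(0)=0$ and $\pi_{\rm opt}(n+1)=f(\pi_{\rm opt}(n))$, where
$$f(x)=\min\big(e^\varepsilon x+\delta,\ 1-e^{-\varepsilon}(1-x-\delta),\ 1\big).$$
In particular,
$$\pi_{\rm opt}(n)\le\delta\sum_{l=0}^{n-1}e^{\varepsilon l}.\tag{1}$$
For fixed $\varepsilon$, its closed form [DVGM22, Theorem 1] shows that it first reaches $1-\beta$ at $\varepsilon n=L+B+O(1)$. With half the budget, this becomes $2(L+B)+O(1)$.

## 2 Main result

For $0\le G\le B$, let
$$F(G)=\big(\sqrt G+\sqrt{L-G}\big)^2+\big(\sqrt G+\sqrt{B-G}\big)^2 .$$
This function is strictly concave, and its derivative vanishes at $G^*=LB/(L+B)\le L/2$. It increases from $F(0)=L+B$ to $F(G^*)=(\sqrt L+\sqrt B)^2\le4L$. For $H\ge0$, let $\Phi(H)=F(\min(H,G^*))$.

**Theorem 1 (General threshold).** *Let $\varepsilon>0$, let $\delta$ be small enough, and let $\beta\in[0,1/2]$ and $N\ge\Lambda^7$. Then*
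$$\Phi\big(\ln(N/\Lambda^7)\big)-O(\ln\Lambda)\ \le\ \varepsilon\,T(N,\beta)\ \le\ \Phi\big(\ln(8NL)\big)+O(1).$$
*For primitives,*
$$\varepsilon\,T_{\rm prim}(N,\beta)=\big(\sqrt L+\sqrt B\big)^2\pm O(\ln\Lambda).$$

The function $\Phi$ is concave and $\Phi(H)-\Phi(0)\le4\sqrt{HL}$. So for fixed $\varepsilon$, the two bounds on $\varepsilon T$ differ by $O(\sqrt{L\ln L})=o(L)$. Substituting particular values gives the following.

**Corollary 1 (Special cases).** *Fix $\varepsilon>0$ and let $\delta\to0$.*

1. *If $\beta\in(0,1/2]$ is fixed and $N\ge L^8$, then $\varepsilon T=L+2\sqrt{L\ln(1/\beta)}\pm O(\ln L)$.*
2. *If $N=\lceil\delta^{-\gamma}\rceil$ and $\beta=\delta^\alpha$, with $\gamma>0$ and $\alpha\in(0,1]$ fixed, then*
$$\frac{\varepsilon T}{L}\to1+\alpha+2\sqrt{g(1-g)}+2\sqrt{g(\alpha-g)},\qquad g=\min\Big(\gamma,\frac{\alpha}{1+\alpha}\Big).$$
*Primitives attain this limit if and only if $\gamma\ge\alpha/(1+\alpha)$. The case $\beta=0$ is the same as $\alpha=1$.*

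Our second result concerns the expected number of released partitions.

**Theorem 2 (Best utility ratio).** *Fix $\varepsilon>0$. As $\delta\to0$, uniformly over $N\ge L^8$,*
$$\rho(N)=(1+o(1))\frac{(\ln L)^2}{4L},$$
*and a primitive attains this ratio up to a factor $1+o(1)$.*

We begin with a simple primitive. We then prove the lower bounds of Theorem 1 in two steps, and reuse the same tools for Theorem 2. The upper bounds of Theorem 1 are proved in Section 3.

### 2.1 Recursive construction

Move a user from a partition $i$ with $n+1$ users to a partition $j$ with $m$ users. For a private primitive, the event "$i$ is kept and $j$ is dropped" gives
$$\pi(n+1)\,(1-\pi(m))\le e^\varepsilon\,\pi(n)\,(1-\pi(m+1))+\delta .\tag{2}$$
So the growth of $\pi$ and the decay of $1-\pi$ share one budget. Their shares need not be equal.

**Lemma 1 (Skewed primitive).** *Let $a,b>0$ with $a+b=\varepsilon$. The primitive defined by $\pi_b(0)=0$ and*
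$$\pi_b(n+1)=\min\big(e^a\pi_b(n)+\delta,\ 1-e^{-b}(1-\pi_b(n))\big)$$
*is private for every $N$.*

*Proof.* The sequence is nondecreasing and stays in $[0,1]$. Let $\lambda_n$ be the law of the decision on a partition with $n$ users. By monotonicity and the recurrence, every event $E$ satisfies $\lambda_{n+1}(E)\le e^a\lambda_n(E)+\delta$ and $\lambda_m(E)\le e^b\lambda_{m+1}(E)$. Hence, for any event $E$ on two decisions,
$$(\lambda_{n+1}\otimes\lambda_m)(E)\le e^a(\lambda_n\otimes\lambda_m)(E)+\delta\le e^{a+b}(\lambda_n\otimes\lambda_{m+1})(E)+\delta .$$
Every ordered pair of neighbors has this form. The other decisions are independent of these two, and their law does not change. ∎

### 2.2 Reduction to two sequences

A general mechanism can correlate its decisions and adapt them to the entire database. We show that it still obeys a weak form of (2). Let $\varepsilon'=\varepsilon+4/\Lambda$.

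**Definition 4 (Admissible sequences).** Nonnegative sequences $p_0,\dots,p_t$ and $q_0,\dots,q_t$ are *$(\tau,\Delta)$-admissible* if $p_0=0$ and, for all $0\le n,m<t$,
$$p_{n+1}q_m-\tau\min(p_{n+1},q_m)\le e^{\varepsilon'}\big(p_nq_{m+1}+\tau\min(p_n,q_{m+1})\big)+\Delta .\tag{3}$$

The terms in $\tau$ matter only when both factors are small.

We use the following random database. Fix $1\le t\le N$ and a distribution $w$ on $\{0,\dots,t\}$ with positive entries. Let $d=\lfloor N/t\rfloor$ and $K=d\min_nw_n$. Draw the counts $c_1,\dots,c_d$ of $d$ fixed partitions independently from $w$, and put all remaining users in one further partition.

**Lemma 2 (Reduction).** *Let $S$ be the output of a private partition selection mechanism on this database, and let $\tau=3\Lambda^2/K$. There are random sequences $p,q$ and a random $\Delta\ge0$ such that:*

1. *$p,q$ are always $(\tau,\Delta)$-admissible;*
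2. *$\mathbb E\Delta\le5t^2\delta$, and $\mathbb E(p_n+q_n-1)^2\le1/K$ for all $n$;*
3. *$\mathbb Ep_n=1-\mathbb Eq_n=\frac1d\sum_{i\le d}\mathbb P[i\in S\mid c_i=n]$ for all $n$.*

*Proof.* For $0\le n\le t$, consider the tallies
$$A_n=|\{i\le d:c_i=n,\ i\in S\}|,\qquad A'_n=|\{i\le d:c_i=n,\ i\notin S\}| .$$
Let $R=\lceil L\Lambda\rceil+3$. Add to each tally an independent integer in $[-R,R]$, with mass proportional to $e^{-|x|/\Lambda}$. Call the resulting vector $Y$.

*Privacy of the tallies.* For any fixed set $S$, moving a user shifts the vector of tallies by at most 4 in $\ell_1$ norm. If the compensating shift of the noise stays in range, it changes the probability of the noise by a factor of at most $e^{4/\Lambda}$. It leaves the range only if some coordinate takes an extreme value. There are at most four such coordinate–value pairs, each of probability at most $e^{-(R-3)/\Lambda}\le\delta$. So $Y$ is bounded $(4/\Lambda,4\delta)$-DP for fixed $S$. Privacy parameters add under adaptive composition [DR14], so $(S,Y)$ is bounded $(\varepsilon',5\delta)$-DP.

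*The sequences.* Define
$$P_n=\frac{A_n}{dw_n},\quad Q_n=\frac{A'_n}{dw_n},\quad p_n=\mathbb E[P_n\mid Y],\quad q_n=\mathbb E[Q_n\mid Y].$$
Then $p_0=0$ and item 3 holds. The variable $P_n+Q_n$ is a scaled binomial with mean 1 and variance at most $1/K$. Jensen's inequality gives the second bound in item 2.

Given $Y$, each $P_n$ and each $Q_m$ lies in a known interval of length at most $2R/K\le\tau$. Therefore $|\mathbb E[P_n(Q_m-q_m)\mid Y]|\le\tau p_n$. The same holds with the roles exchanged, so
$$\big|\mathbb E[P_nQ_m\mid Y]-p_nq_m\big|\le\tau\min(p_n,q_m).\tag{4}$$

*The inequality.* Let $E$ be a set of values of $Y$. No partition is both kept and dropped, so
$$\mathbb E[P_{n+1}Q_m\mathbf 1_{Y\in E}]=\frac1{d^2}\sum_{i\ne j}\mathbb P[i\in S,\ j\notin S,\ Y\in E\mid c_i=n+1,\ c_j=m].$$
In each term, fix the other counts and move a user from $i$ to $j$. The law of the other $d-2$ counts does not depend on $(c_i,c_j)$. Privacy of $(S,Y)$ thus gives
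$$\mathbb E[P_{n+1}Q_m\mathbf 1_{Y\in E}]\le e^{\varepsilon'}\,\mathbb E[P_nQ_{m+1}\mathbf 1_{Y\in E}]+5\delta .$$
Let $\Delta_{n,m}$ be the positive part of $\mathbb E[P_{n+1}Q_m-e^{\varepsilon'}P_nQ_{m+1}\mid Y]$. Taking for $E$ the set where it is positive shows that $\mathbb E\Delta_{n,m}\le5\delta$. Let $\Delta=\sum_{n,m<t}\Delta_{n,m}$. Then $\mathbb E\Delta\le5t^2\delta$, and (3) follows from (4). ∎

### 2.3 Derivation of the lower bound

The next lemma counts the steps needed for $p$ to rise through one range and for $q$ to fall through another. Neither sequence has to be monotone.

**Lemma 3 (Crossing times).** *Let $p,q$ be $(\tau,\Delta)$-admissible, with $t\le4\Lambda$. Suppose that indices $i<i'$ and $j<j'$ and positive numbers $p^\pm,q^\pm$ satisfy*
$$p_i<p^-\le p^+\le p_{i'},\qquad q_j\ge q^+\ge q^->q_{j'},$$
$$\max(p^-,q^-)\ge\Lambda\tau,\qquad\min(p^-q^+,\,p^+q^-)\ge\Lambda\Delta .\tag{5}$$
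*Let $u=\ln(p^+/p^-)$ and $v=\ln(q^+/q^-)$. Then*
$$\varepsilon\big((i'-i)+(j'-j)\big)\ge(\sqrt u+\sqrt v)^2-O(1).$$

*Proof.* For $z\in[0,1]$, let $n=n(z)$ be the first index $n\ge i$ with $p_{n+1}\ge p^-e^{uz}$. Let $m=m(z)$ be the first index $m\ge j$ with $q_{m+1}<q^+e^{-vz}$. Then $n<i'$, $m<j'$, and
$$p_n<p^-e^{uz}\le p_{n+1},\qquad q_m\ge q^+e^{-vz}>q_{m+1}.\tag{6}$$

Put $x=p_{n+1}q_m$. By (5) and (6), we have $x\ge(p^-q^+)^{1-z}(p^+q^-)^z\ge\Lambda\Delta$. We also have $\max(p_{n+1},q_m)\ge\Lambda\tau$, so
$$\tau\min(p_n,q_{m+1})\le\tau\min(p_{n+1},q_m)\le x/\Lambda .$$
Inequality (3) now gives
$$x\Big(1-\frac{2+e^{\varepsilon'}}{\Lambda}\Big)\le e^{\varepsilon'}p_nq_{m+1}.$$
Hence the positive rates $a(z)=\ln(p_{n+1}/p_n)$ and $b(z)=\ln(q_m/q_{m+1})$ are finite, and their sum is at most $\varepsilon+O(1/\Lambda)$. By Cauchy–Schwarz,
$$\frac u{a(z)}+\frac v{b(z)}\ge\frac{(\sqrt u+\sqrt v)^2}{\varepsilon+O(1/\Lambda)} .\tag{7}$$

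If $u>0$, then by (6) the set of $z$ with a given value $n(z)=n$ has length at most $\ln(p_{n+1}/p_n)/u$. So $\int_0^1 u/a(z)\,dz\le i'-i$, which also holds when $u=0$. Likewise $\int_0^1v/b(z)\,dz\le j'-j$. Integrate (7), and use $(i'-i)+(j'-j)\le8\Lambda$. ∎

We apply this lemma twice. First we pair the very small values of $p$ with the moderate values of $q$, and then we do the reverse. This avoids the region where both are very small and (3) gives no information.

**Lemma 4.** *Let $t\le4\Lambda$ and $0\le G\le G^*$. Let $p,q$ be $(\tau,\Delta)$-admissible with $\tau\le e^{-G}/\Lambda^2$, and suppose that*
$$q_t\le(1+1/\Lambda)e^{-B},\qquad\Delta\le\Lambda^4\delta,\qquad p_n+q_n\ge1-1/\Lambda\ \text{ for all }n.\tag{8}$$
*Then $\varepsilon t\ge F(G)-O(\ln\Lambda)$.*

*Proof.* Let $\xi=1-7(\ln\Lambda)/L$. If $\xi\le0$, the claim follows from $F\le4L$. Otherwise put $(L',B',G')=(\xi L,\xi B,\xi G)$ and $\sigma=1-2/\Lambda$.

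Since $B-B'\ge7(\ln2)(\ln\Lambda)/\Lambda$ and $\Lambda$ is large, (8) gives $q_t<\sigma e^{-B'}$. Since $e^{-B}\le1/2$, it also gives $p_t\ge1/\Lambda$. So the following indices exist:

- $n_1$, the first index with $p_{n_1}\ge e^{-G'}/\Lambda$;
- $n_2$, the first index with $p_{n_2}\ge1/\Lambda$;
- $n_3$, the first index at least $n_2$ with $q_{n_3}<\sigma e^{-G'}$.

We have $1\le n_1\le n_2\le n_3\le t$. By (8), $q_{n_2-1}>\sigma$. It follows that $q_{n_3-1}\ge\sigma e^{-G'}$, even if $n_3=n_2$. Apply Lemma 3 to each row of this table.

| $(i,i')$ | $p^-$ | $p^+$ | $(j,j')$ | $q^+$ | $q^-$ |
|---|---|---|---|---|---|
| $(0,n_1)$ | $e^{-L'}/\Lambda$ | $e^{-G'}/\Lambda$ | $(n_2-1,n_3)$ | $\sigma$ | $\sigma e^{-G'}$ |
| $(n_1-1,n_2)$ | $e^{-G'}/\Lambda$ | $1/\Lambda$ | $(n_3-1,t)$ | $\sigma e^{-G'}$ | $\sigma e^{-B'}$ |

In both rows, $\max(p^-,q^-)\ge e^{-G}/\Lambda\ge\Lambda\tau$. Since $2G'\le L'$ and $B'\le L'$, both products in (5) are at least $\sigma e^{-L'}/\Lambda=\sigma\Lambda^6\delta\ge\Lambda\Delta$.

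The four index intervals have total length $t+3$. Adding the two conclusions gives
$$\varepsilon(t+3)\ge\big(\sqrt{L'-G'}+\sqrt{G'}\big)^2+\big(\sqrt{G'}+\sqrt{B'-G'}\big)^2-O(1)=\xi F(G)-O(1).$$
Finally, $(1-\xi)F(G)\le28\ln\Lambda$. ∎

*Proof of the lower bounds in Theorem 1.* Let $t=T(N,\beta)\ge1$. We may assume $t\le4\Lambda$, since otherwise $\varepsilon t>4L$ exceeds every value of $F$.

Apply Lemma 2 to a mechanism with threshold $t$, taking $w$ uniform. Then $K=\Omega(N/\Lambda^2)$ and $\tau=O(\Lambda^4/N)$. For $G=\min(\ln(N/\Lambda^7),G^*)$, this gives $\tau\le\Lambda^5/N\le e^{-G}/\Lambda^2$.

We have $\mathbb Eq_t\le\beta\le e^{-B}$. By Markov's inequality:

- the first condition of (8) holds with probability at least $1/(\Lambda+1)$;
- the second fails with probability at most $5t^2/\Lambda^4=O(\Lambda^{-2})$;
- the third fails with probability at most $(t+1)\Lambda^2/K=O(\Lambda^{-2})$.

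So some outcome satisfies all three, and Lemma 4 gives the bound on $T$.

For a private primitive $\pi$ with threshold $t\le4\Lambda$, inequality (2) holds for all $n,m<t$, since $N\ge2t$. So $p=\pi$ and $q=1-\pi$ are $(0,\delta)$-admissible, and Lemma 4 applies with $G=G^*$. ∎

### 2.4 Non-existence of an optimal mechanism

On any single database, bounded privacy allows the same utility as add/remove privacy.

**Lemma 5.** *A private partition selection mechanism keeps partition $i$ with probability at most $\pi_{\rm opt}(c_i(D))$. Moreover, $\mathrm{OPT}(D)=\sum_i\pi_{\rm opt}(c_i(D))$.*

*Proof.* Move all users of $i$ to another partition, and bring them back one at a time. The probability of keeping $i$ starts at 0, and each step takes it from $x$ to at most $f(x)$. Since $f$ is nondecreasing, the first claim follows.

For the second, fix a database $D^*$. Let $J\ge1$ be a random integer with $\mathbb P[J\le n]=\pi_{\rm opt}(n)$. On input $D$, keep every $i$ such that
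$$\mathrm{dist}(D,D^*)+J\le c_i(D^*),$$
where the distance counts moves of users. If $i$ is absent from $D$, the distance is at least $c_i(D^*)$, so $i$ is dropped. On input $D^*$, the expected output size is $\sum_i\pi_{\rm opt}(c_i(D^*))$.

The distance changes by at most 1 between neighbors, so for privacy it suffices to compare $J$ with $J+1$. On the support of $J$, the ratio $\mathbb P[J=n+1]/\mathbb P[J=n]$ is the slope of the chord of $f$ over $[\pi_{\rm opt}(n-1),\pi_{\rm opt}(n)]$. It is nonincreasing in $n$, because $f$ is concave. The worst events are therefore half-lines. On half-lines, the privacy inequalities follow from the first two terms in the definition of $f$. ∎

*Proof of Theorem 2.* Here $\varepsilon$ is fixed, so $\Lambda=\Theta(L)$.

*The ratio is attained.* Use Lemma 1 with $b=\varepsilon(\ln L)/(2L)$. The first term of the recurrence is the smaller one as long as $\pi_b(n)\le x_1$, where
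$$x_1=\frac{1-e^{-b}-\delta}{e^a-e^{-b}}=\Theta(b).$$
Let $n_1$ be the first index with $\pi_b(n_1)>x_1$. For $n\le n_1$ we have $\pi_b(n)=\delta\sum_{l<n}e^{al}$. Hence $an_1=L+\ln b+O(1)$, which gives
$$bn_1=\tfrac12\ln L+o(1),\qquad\varepsilon n_1=L-\tfrac12\ln L+O(\ln\ln L).$$
By Lemma 5, it suffices to bound $\pi_b(n)/\pi_{\rm opt}(n)$ from below for every $n\ge1$.

- If $n\le n_1$, then by (1) the ratio is at least $e^{-bn_1}=\Omega(L^{-1/2})$.
- If $n>n_1$ and $\varepsilon n\le L-2\ln\ln L$, then $\pi_b(n)\ge x_1$ and $\pi_{\rm opt}(n)=O((\ln L)^{-2})$. The ratio is $\Omega((\ln L)^3/L)$.
- Otherwise, $\varepsilon(n-n_1)\ge(\frac12-o(1))\ln L$. So $\pi_b(n)\ge1-e^{-b(n-n_1)}\ge(1-o(1))(\ln L)^2/(4L)$.

*No mechanism does better.* Let $t=\lceil(L+\sqrt{\ln L})/\varepsilon\rceil\le4\Lambda$, so that $\pi_{\rm opt}(t)=1-o(1)$. Apply Lemma 2 with $w_n=\Lambda^{-3}$ for all $n<t$. Then $w_t=1-O(L^{-2})$, $K=\Omega(L^4)$ and $\tau=O(L^{-2})$. On this random database,
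$$\mathbb E\,\mathrm{OPT}(D)\ge(1-o(1))\,d,\qquad\mathbb E|S|\le d\,\mathbb Ep_t+d(1-w_t)+1 .$$
So the ratio of the mechanism is at most $(1+o(1))\,\mathbb Ep_t+O(L^{-2})$, and it remains to bound $\mathbb Ep_t$.

Let $n_0=\lceil3(\ln L)/\varepsilon\rceil$, and define
$$p^-=\delta e^{\varepsilon n_0}+p_{n_0}+2\Lambda\Delta,\qquad W=\frac{p^-}{\delta e^{\varepsilon n_0}}\ge1 .$$
Lemma 5 and (1) give $\mathbb Ep_{n_0}=O(\delta e^{\varepsilon n_0})$. Also $\Lambda\,\mathbb E\Delta=O(L^3\delta)$. Thus $\mathbb EW=O(1)$.

Call an outcome *good* if $W\le L$ and $|p_n+q_n-1|\le1/\Lambda$ for all $n$. Bad outcomes have probability at most $\mathbb EW/L+(t+1)\Lambda^2/K=O(1/L)$. Since $p_t\le1+|p_t+q_t-1|$, they contribute at most $O(1/L)+K^{-1/2}=O(1/L)$ to $\mathbb Ep_t$.

Consider a good outcome with $p_t>3/\Lambda$. Set
$$v=\min(p_t-3/\Lambda,\,1),\qquad p^+=1/\Lambda,\qquad q^+=1-2/\Lambda,\qquad q^-=q^+e^{-v}.$$
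We have $p_{n_0}<p^-=O(L^4\delta)$, which is less than $p^+$. Let $n_2$ be the first index after $n_0$ with $p_{n_2}\ge p^+$. Then
$$q_{n_2-1}>q^+,\qquad q_t\le1+1/\Lambda-p_t\le q^+-v<q^- .$$
Condition (5) holds, because $q^-=\Omega(1)$, $\Lambda\tau=o(1)$, and $p^+q^-\ge p^-q^+\ge\Lambda\Delta$.

Apply Lemma 3 to the intervals $(n_0,n_2)$ and $(n_2-1,t)$. Here
$$u=L-\varepsilon n_0-\ln\Lambda-\ln W=L-O(\ln L),$$
and the lemma gives $\varepsilon(t-n_0+1)\ge u+2\sqrt{uv}-O(1)$. Rearranging,
$$2\sqrt{uv}\le\ln L+\sqrt{\ln L}+\ln W+O(1).$$
In particular $v<1$, so $v=p_t-3/\Lambda$. Every good outcome therefore satisfies
$$p_t\le\frac3\Lambda+(1+o(1))\frac{(\ln L+\ln W)^2}{4L}.$$
Since $W\ge1$ and $\mathbb EW=O(1)$, the first two moments of $\ln W$ are $O(1)$. Taking expectations gives $\mathbb Ep_t\le(1+o(1))(\ln L)^2/(4L)$. ∎

For comparison, take a database whose partitions all have $\lceil L/\varepsilon\rceil$ users, except possibly one smaller partition. At this count $\pi_{\rm opt}$ is $\Theta(1)$, while its halved version is $O(\sqrt\delta)$. So halving has ratio $O(\sqrt\delta)$.

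## 3 Correlated thresholding

The lower bound puts no joint constraint on two events that are both much rarer than $1/N$. We now exploit this freedom. We start from independent asymmetric geometric noise, and add a penalty that depends only on the most extreme coordinate. This penalty steepens both tails, but its privacy cost is paid once.

**Definition 5 (Penalized geometric noise).** Given $0<G\le G^*$, let
$$a=\frac{\varepsilon\sqrt G}{\sqrt G+\sqrt{B-G}},\qquad b=\frac{\varepsilon\sqrt G}{\sqrt G+\sqrt{L-G}},\qquad\eta=\varepsilon-a-b,$$
$$k=\Big\lceil\frac Ga+\frac{L+2-G}{\varepsilon-b}\Big\rceil,\qquad h=\Big\lceil\frac Gb+\frac{L+2-G}{\varepsilon-a}\Big\rceil .$$
Let $\mu$ be the distribution on $\{-h,\dots,k\}$ with $\mu(x)=\mu(0)e^{-ax}$ for $x\ge0$ and $\mu(x)=\mu(0)e^{bx}$ for $x\le0$. On $\{-h,\dots,k\}^{N+1}$, define
$$V(x)=\max\Big(0,\ \max_l x_l-\frac Ga,\ \max_l(-x_l)-\frac Gb\Big),\qquad\nu(x)=\frac{e^{-\eta V(x)}}Z\prod_l\mu(x_l),$$
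where $Z$ makes $\nu$ a probability distribution.

The inequality $\eta\ge0$ is equivalent to $G^2\le(L-G)(B-G)$, that is, to $G\le G^*$. At $G=G^*$ we have $\eta=0$, and the coordinates are independent.

**Definition 6 (Penalized thresholded release).** Draw $X\sim\nu$ and assign a different coordinate $X_i$ to each partition $i$ present in $D$. Output the pairs $(i,\,c_i(D)+X_i)$ for which $c_i(D)+X_i>k$.

From now on, $G$ is either $G^*$ or $\min(\ln(8NL),G^*)$.

**Lemma 6 (Tails).** *For every real $y\ge0$,*
$$\mathbb P\Big[X_1\ge\frac Ga+y\Big]\le e^{1/L-G-(\varepsilon-b)y},\qquad\mathbb P\Big[X_1\le-\frac Gb-y\Big]\le e^{1/L-G-(\varepsilon-a)y}.$$

*Proof.* For $x\ge0$, the $\mu$-mass of $[x,\infty)$ is at most $e^{-ax}$, and that of $(-\infty,-x]$ is at most $e^{-bx}$.

If $G=G^*$, then $Z=1$. Otherwise $G=\ln(8NL)$, and a union bound on the event $V>0$ gives
$$Z\ge1-2(N+1)e^{-G}\ge1-\frac1{2L}\ge e^{-1/L}.$$
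On the first event in the statement, $V\ge y$. Its probability is therefore at most $e^{-G-ay}e^{-\eta y}/Z$, and $a+\eta=\varepsilon-b$. The second event is handled in the same way. ∎

**Theorem 3.** *Penalized thresholded release is bounded $(\varepsilon,\delta)$-DP.*

*Proof.* Let $D'$ be obtained from $D$ by moving a user from $i$ to $j$. Choose $N+1$ partitions that include all those present in $D$ or $D'$, and let $c,c'$ be the two count vectors on them.

The distribution $\nu$ is exchangeable, and the noisy count of an empty partition never exceeds $k$. So the two outputs are distributed as the same function of $c+X$ and of $c'+X$. It suffices to compare these vectors.

We have $c+x=c'+x'$, where $x'$ is $x$ with coordinate $i$ raised by 1 and coordinate $j$ lowered by 1. If $x_i<k$ and $x_j>-h$, then
$$\mu(x_i)\le e^a\mu(x_i+1),\qquad\mu(x_j)\le e^b\mu(x_j-1),\qquad|V(x)-V(x')|\le1 .$$
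So $\nu(x)\le e^{a+b+\eta}\nu(x')=e^\varepsilon\nu(x')$. By Lemma 6, the events $X_i=k$ and $X_j=-h$ each have probability at most $e^{1/L-L-2}\le\delta/2$. ∎

*Proof of the upper bounds in Theorem 1.* The choice of $a$ and $b$ gives
$$\Big(\frac Gb+\frac{L-G}{\varepsilon-b}\Big)+\Big(\frac Ga+\frac{B-G}{\varepsilon-a}\Big)=\frac{F(G)}\varepsilon .\tag{9}$$
Since $G\le G^*$, we also have
$$\frac\varepsilon{\varepsilon-b}=1+\sqrt{\frac G{L-G}}\le2,\qquad\frac\varepsilon{\varepsilon-a}=1+\sqrt{\frac G{B-G}}\le1+\sqrt{\frac LB}.\tag{10}$$

A partition with $n\ge1$ users is dropped exactly when its noise is at most $k-n$. If $\beta>\delta$, Lemma 6 bounds this probability by $\beta$ as soon as
$$n\ge k+\frac Gb+\frac{B+1/L-G}{\varepsilon-a}.$$
If $\beta\le\delta$, then $B=L$, and a partition with $n\ge k+h+1$ users is never dropped. In both cases, (9) and (10) show that the resulting threshold $t$ satisfies $\varepsilon t\le F(G)+O(1)$.

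Taking $G=\min(\ln(8NL),G^*)$ gives the bound on $T$. Taking $G=G^*$ makes the decisions independent, and gives the bound on $T_{\rm prim}$. ∎

## 4 Numerical evaluation

Our theorems concern small $\delta$, but skewing already helps at the parameters used in [DVGM22]. The table gives the smallest count at which a partition is kept with probability at least $1-\beta$, computed from the recurrences. By Lemma 5, the add/remove column is a lower bound for every mechanism under bounded privacy as well.

| $\varepsilon$ | $\delta$ | $\beta$ | Add/remove $\pi_{\rm opt}$ | Halved budget | Skewed $\pi_b$ |
|---|---|---|---|---|---|
| 1 | $10^{-5}$ | 0.5 | 12 | 23 | 15 ($b=0.2$) |
| 1 | $10^{-5}$ | 0.05 | 14 | 27 | 24 ($b=0.3$) |
| 0.1 | $10^{-10}$ | 0.5 | 201 | 402 | 256 ($b=0.015$) |
| 0.1 | $10^{-10}$ | 0.05 | 224 | 448 | 363 ($b=0.03$) |

Correlation serves a different regime. By Corollary 1, it improves the leading constant when $1/\ln N$ exceeds $1/L+1/B$ by a constant factor. This requires both $\delta$ and $\beta$ to be well below $1/N$.

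## 5 Discussion

The skewed primitive is as cheap to run as $\pi_{\rm opt}$. Penalized noise can be sampled by rejection: draw $N+1$ independent values from $\mu$ and accept with probability $e^{-\eta V}$. Each attempt succeeds with probability $Z\ge1-1/(2L)$, and the procedure does not read the data.

**Extension to histograms.** Theorem 1 also gives the smallest error $E$ that a private histogram can guarantee on every count with probability one. Keeping the partitions whose estimate exceeds $E$ shows that $T(N,0)\le2E+1$. Conversely, run Definition 6 with $B=L$, so that $h=k$, and report $k$ for every unlisted partition. An unlisted partition has at most $2k$ users, so all errors are at most $k$. For fixed $\varepsilon$ and $N=\lceil\delta^{-\gamma}\rceil$ with $\gamma>0$, the optimal error is therefore
$$\big(1+2\sqrt{g(1-g)}+o(1)\big)\frac L\varepsilon,\qquad g=\min(\gamma,1/2).$$

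**Extension to a bound on the number of users.** Definition 6 only needs a public upper bound $N$ on the size of the database. Adding or removing a user shifts one coordinate, at a cost of at most $\max(a,b)+\eta\le\varepsilon$. On databases of size at most $N$, the same mechanism thus hides additions, removals and replacements.

## 6 Conclusion

For one partition per user, fixed $\varepsilon$, small $\delta$ and $N\ge L^8$, we found the release threshold and the best utility ratio under bounded differential privacy, each up to a factor $1+o(1)$. Two properties of the add/remove solution fail in this setting: no mechanism is best on all databases, and independent decisions can be strictly worse than correlated ones.

Two questions remain open. Our mechanism is tuned to one value of $\beta$, and we have not described which thresholds are achievable for several values at once. We also do not know the best utility ratio when $N$ is below $L^8$.
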